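# A SIXTH MOMENT PROOF OF THE UNIFORM CONSISTENCY OF THE PARTITIONING ESTIMATE UNDER ERGODIC CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Laïb's theorem on the uniform almost sure convergence of the partitioning regression estimate for an unbounded stationary ergodic process. Truncation and exponential inequalities are replaced by one sixth moment bound, obtained from the binomial formula and summed over the cells of the partition. The argument applies in every dimension and needs slightly less than the original hypotheses.

2020 *Mathematics subject classification*: primary 62G08; secondary 60F15, 60G42, 62M10.
*Keywords and phrases*: Ergodic processes, martingale difference, moment inequality, partitioning estimate, regression, uniform consistency.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be a strictly stationary process with values in $\mathbb R^d\times\mathbb R^p$, and let $\rho:\mathbb R^p\to\mathbb R$ be a Borel function with $\rho(Y_1)$ integrable. The function to be estimated is $\Psi(x)=\mathrm E[\rho(Y_1)\mid X_1=x]$. We take $d=1$ except in Section 5.

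For each $n$, fix a partition $\mathscr P_n$ of $\mathbb R$ into intervals of length $a_n$, and let $I_n(x)$ be the cell containing $x$. With $I\{\cdot\}$ denoting an indicator and $0/0=0$, the partitioning estimate is

$$
\Psi_n(x)=\frac{\sum_{i=1}^n\rho(Y_i)\,I\{X_i\in I_n(x)\}}{\sum_{i=1}^n I\{X_i\in I_n(x)\}}. \tag{1.1}
$$

Györfi, Morvai and Yakowitz [7] showed that partitioning estimates can be inconsistent for stationary ergodic data. Yakowitz *et al.* [11] obtained consistency for a modified estimate, given a bound on the Lipschitz constant of $\Psi$. For the estimate (1.1) itself, Laïb [8, Theorem 1] proved uniform almost sure convergence under assumptions on the conditional laws given the past. Kernel estimates are treated in a similar setting by Delecroix and Rosa [4] and by Rosa and Nogueira [10].

The proofs in [8] and [10] follow the same plan. They truncate the response, apply an exponential martingale inequality at finitely many points, and then estimate the discarded part and its conditional expectation. Moment methods have also been used for pointwise consistency, for instance by Atchadé [1] for kernel regression with Markov data. For regression trees with independent data, Bladt and Lemvig [2] obtain pointwise strong consistency from a fourth moment, and uniform consistency from an exponential moment.

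Our purpose is to prove Laïb's theorem by one moment calculation. Its hypotheses force $\rho(Y_1)$ to have a sixth moment. Each observation lies in exactly one cell, so the sixth moments of the martingales attached to *all* the cells add up to $O(n^3)$, the same bound as for a single martingale. Divided by $(na_n)^6$, this is summable in $n$. Uniformity and almost sure convergence therefore come together.

The ingredients are classical. Centring at conditional expectations given the past is taken from [4, 8]. The moment inequality is a special case of one due to Dharmadhikari, Fabian and Jogdeo [5], and we prove it in full. Bounding a maximum by a sum of powers is a standard device (see, for example, [6]). What we contribute is the observation that these tools, with the disjointness of the cells, suffice for the whole theorem. We know of no earlier proof of it along these lines.

Section 2 recalls the hypotheses. Section 3 contains two preliminary results, from which the theorem follows in Section 4. Sections 5 and 6 deal with higher dimensions and with prediction. The moment calculation is in Appendix I.

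## 2. Notation, definitions and assumptions

We write $\|\cdot\|$ for the supremum norm on $\mathbb R$ and $C$ for absolute constants. Put $\mathscr F_i=\sigma((X_j,Y_j):j\le i)$, with $\mathscr F_0$ trivial. Integrable variables $D_i$ are *martingale differences* for a filtration $(\mathscr A_i)_{i\ge0}$ if $D_i$ is $\mathscr A_i$-measurable and $\mathrm E(D_i\mid\mathscr A_{i-1})=0$.

The hypotheses of [8], with their original numbering, are the following.

- **(A1)** $X_i$ has a density $f$, and a conditional density $f_{X_i}^{\mathscr F_{i-1}}$ given $\mathscr F_{i-1}$.
- **(A2)** These densities are continuous and vanish at infinity.
- **(A3)** The averages $\bar f_n=n^{-1}\sum_{i=1}^n f_{X_i}^{\mathscr F_{i-1}}$ satisfy $\|\bar f_n-f\|\to0$ almost surely.
- **(A4)** The process $(X_i,Y_i)$ is strictly stationary and ergodic.
- **(A5)** $\Delta$ is a compact set on which $f$ is bounded, and $\delta:=\inf_\Delta f>0$.
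- **(A6)** $\mathrm E|\rho(Y_1)|^\gamma<\infty$ for some $\gamma>1$.
- **(A7)** $\mathrm E(\rho(Y_i)\mid X_i,\mathscr F_{i-1})=\Psi(X_i)$ for all $i$.
- **(A8)** $\Psi$ is bounded.
- **(A9)** $|\Psi(u)-\Psi(x)|\le c_\Psi|u-x|$ for all $u,x$.
- **(A10)** (i) $a_n\to0$ and $na_n\to\infty$; (ii) $na_n/\log n\to\infty$; (iii) $a_n^3n^{1-3\beta}/\log n\to\infty$ for some $b>1$ and $\beta$ with $2b/\gamma<\beta<1/3$.

Condition (A10)(iii) implies that $\gamma>6$, and that $(na_n^2)^{-3}\le n^{-1-6\beta}$ for large $n$. Hence (A6) and (A10) give

$$
\mathrm E\,\rho(Y_1)^6<\infty,\qquad a_n\to0,\qquad \sum_{n\ge1}(na_n^2)^{-3}<\infty. \tag{2.1}
$$

They will be used only in this form.

## 3. Some preliminary results

Introduce the errors, their sums over a set $A$, and the histogram:

$$
\epsilon_i=\rho(Y_i)-\Psi(X_i),\qquad R_n(A)=\sum_{i=1}^n\epsilon_iI\{X_i\in A\},\qquad f_n(x)=\frac1{na_n}\sum_{i=1}^nI\{X_i\in I_n(x)\}.
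$$

By (A9), $|\Psi(X_i)-\Psi(x)|\le c_\Psi a_n$ when $X_i\in I_n(x)$. Substituting $\rho(Y_i)=\Psi(X_i)+\epsilon_i$ in (1.1), we obtain, whenever $f_n(x)>0$,

$$
|\Psi_n(x)-\Psi(x)|\le c_\Psi a_n+\frac1{f_n(x)}\,\frac{|R_n(I_n(x))|}{na_n}. \tag{3.1}
$$

The next proposition controls both $R_n$ and $f_n$.

**PROPOSITION 1.** *Let $(U_i)$ be real random variables with $M=\sup_i\mathrm E\,U_i^6<\infty$, and suppose that $(X_i,U_i)$ is adapted to a filtration $(\mathscr A_i)$. Set*

$$
D_i(A)=U_iI\{X_i\in A\}-\mathrm E\big(U_iI\{X_i\in A\}\mid\mathscr A_{i-1}\big),\qquad S_n(A)=\sum_{i=1}^nD_i(A).
$$

*If $\sum_n(na_n^2)^{-3}<\infty$, then*

$$
\lim_{n\to\infty}\ \sup_{A\in\mathscr P_n}\frac{|S_n(A)|}{na_n}\overset{\text{a.s.}}{=}0. \tag{3.2}
$$

This is proved in Appendix I.

**PROPOSITION 2.** *Under* (A1)–(A3) *and* (2.1), $\|f_n-f\|\to0$ *almost surely.*

PROOF. Take $U_i=1$ and $\mathscr A_i=\mathscr F_i$ in Proposition 1. By (A1),

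$$
f_n(x)=\frac{S_n(I_n(x))}{na_n}+\frac1{a_n}\int_{I_n(x)}\bar f_n(u)\,du.
$$

Therefore

$$
\|f_n-f\|\le\sup_{A\in\mathscr P_n}\frac{|S_n(A)|}{na_n}+\|\bar f_n-f\|+\sup_{|u-x|\le a_n}|f(u)-f(x)|.
$$

The first two terms tend to zero almost surely by (3.2) and (A3). The third tends to zero because $f$ is uniformly continuous, by (A2). □

## 4. Main result and concluding remarks

**THEOREM 1** (Laïb [8]). *Under* (A1)–(A10),

$$
\lim_{n\to\infty}\ \sup_{x\in\Delta}|\Psi_n(x)-\Psi(x)|\overset{\text{a.s.}}{=}0. \tag{4.1}
$$

PROOF. Take $U_i=\epsilon_i$ and $\mathscr A_i=\mathscr F_i$ in Proposition 1. Since conditional expectation is a contraction in $L^6$, we have $\mathrm E\,\epsilon_i^6\le2^6\,\mathrm E\,\rho(Y_1)^6<\infty$. Conditioning first on $(X_i,\mathscr F_{i-1})$ and using (A7) gives $\mathrm E(\epsilon_iI\{X_i\in A\}\mid\mathscr F_{i-1})=0$. Thus $S_n=R_n$.

By Proposition 2 and (A5), almost surely $f_n\ge\delta/2$ on $\Delta$ for all large $n$. Then (3.1) and (3.2) yield

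$$
\sup_{x\in\Delta}|\Psi_n(x)-\Psi(x)|\le c_\Psi a_n+\frac2\delta\sup_{A\in\mathscr P_n}\frac{|R_n(A)|}{na_n}\longrightarrow0\quad\text{almost surely.}\qquad\square
$$

REMARKS. 1. Proposition 1 replaces the truncation, the exponential inequality, the count of cells and the two tail estimates of [8, Appendix I]. Centring the response at $\Psi(X_i)$ removes two further steps: the analysis of the conditional mean of the numerator [8, Proposition 2], and the bound on $\sup|\Psi_n|\,\sup|f_n-f|$, which calls for a second truncation [8, Proposition 3].

2. Assumption (A8) was not used, and ergodicity plays no part once (A3) is granted. Assumptions (A6) and (A10) may be replaced by (2.1). For $a_n=n^{-\alpha}$, six moments thus allow every $0<\alpha<1/3$, whereas (A10) requires $\alpha<1/3-2/\gamma$.

3. For regular grids, a variant of the argument needs only $\mathrm E\,\rho(Y_1)^2<\infty$. Suppose, as in [8], that the cells are $[(r-1)/K_n,r/K_n[$ with $K_n$ an integer. Suppose also that $K_n\to\infty$ and that $K_n\le n^\theta$ for large $n$, where $\theta<1/3$. Put $M_2=\sup_i\mathrm E\,U_i^2$. On each fixed grid, orthogonality of martingale differences gives $\sum_A\mathrm E\,S_m(A)^2\le mM_2$. Doob's inequality $\mathrm E\max_{n\le m}S_n(A)^2\le4\,\mathrm E\,S_m(A)^2$ then gives, for large $m$,

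$$
\mathrm E\max_{m/2<n\le m}\ \sup_{A\in\mathscr P_n}\Big(\frac{S_n(A)}{na_n}\Big)^2\le\sum_{K\le m^\theta}\Big(\frac{2K}m\Big)^24mM_2\le16M_2\,m^{3\theta-1}.
$$

This is summable along $m=2^j$. So (3.2) holds when $M_2<\infty$, and (4.1) follows as before.

4. The introduction of [8] speaks of complete convergence, but the theorem stated there is (4.1). Complete convergence can in fact fail under (A1)–(A10). Let $(J_i)$ be the indicator sequence of a stationary renewal process whose gaps equal $k$ with probability proportional to $k^{-3}$. Independently, let $(V_i)$ be independent with density $g(u)=(1-|u|)_+$. Take $X_i=V_i+3J_i$, $Y_i=0$, $\rho\equiv\Psi\equiv1$, $\Delta=[5/2,7/2]$ and $a_n=1/\lceil n^{1/4}\rceil$.

The conditional density of $X_i$ is $p_ig(\cdot-3)+(1-p_i)g$, where $p_i=\mathrm E(J_i\mid\mathscr F_{i-1})$. The ergodic theorem and the strong law for bounded martingale differences give $n^{-1}\sum_{i\le n}p_i\to\mathrm EJ_1>0$. Hence (A3) holds, and the other assumptions are immediate. Yet for $n\ge2$ we have $\Psi_n(3)=0$ on the event $\{J_1=\dots=J_n=0\}$, whose probability is of order $1/n$ and so is not summable.

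## 5. Generalisation to the $d$-dimensional case

Fix $c_1,\dots,c_d>0$, and let $\mathscr P_n$ consist of the boxes $\prod_{j=1}^d[c_jk_ja_n,\,c_j(k_j+1)a_n[$, $k\in\mathbb Z^d$. Define $\Psi_n$ by (1.1).

**THEOREM 2.** *If* (A1)–(A9) *hold on $\mathbb R^d$ and* (A10) *holds with $a_n^d$ in place of $a_n$, then* (4.1) *holds.*

This is [8, Theorem 2]. We read the exponent $1-3\gamma$ in its condition (A11)(iii) as $1-3\beta$, since the condition cannot be met as printed.

PROOF. The cells have volume $v_n=c_1\cdots c_d\,a_n^d$ and diameter tending to zero. As in Section 2, $\sum_n(nv_n^2)^{-3}<\infty$. The proof of Proposition 1 applies to any countable Borel partitions, so (3.2) holds with $v_n$ in place of $a_n$. Now repeat the proofs of Proposition 2 and Theorem 1, using $v_n$ in the denominators and the diameter in the two continuity bounds. □

## 6. Application to prediction for Markov processes

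Let $(X_i)$ be a real stationary Markov chain and put $Y_i=X_{i+1}$, so that $\Psi_n$ is computed from $X_1,\dots,X_{n+1}$. Here $X_i$ is $\mathscr F_{i-1}$-measurable for $i\ge2$. The conditional densities must therefore be taken with respect to the smaller filtration $\mathscr H_i=\sigma(X_1,\dots,X_i)$.

**COROLLARY 1.** *Assume* (A1)–(A3) *for $(\mathscr H_i)$, together with* (A5), (A9) *and* (2.1). *Then*

$$
\big|\Psi_n(X_{n+1})-\mathrm E\big(\rho(X_{n+2})\mid X_1,\dots,X_{n+1}\big)\big|\,I\{X_{n+1}\in\Delta\}\xrightarrow{\text{a.s.}}0.
$$

PROOF. Proposition 2 holds on taking $\mathscr A_i=\mathscr H_i$ in its proof. The Markov property gives (A7) for $(\mathscr F_i)$, so the proof of Theorem 1 yields (4.1). It also shows that the conditional expectation above equals $\Psi(X_{n+1})$. □

## Appendix I

Apart from the constant, the following lemma is the sixth moment case of the inequality in [5]. It also follows from Burkholder's inequality [3]. We prove it by the familiar method of expanding one increment at a time (compare [5, 9]).

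**LEMMA 1.** *Martingale differences $D_1,\dots,D_n$ in $L^6$ satisfy*

$$
\mathrm E\Big(\sum_{i=1}^nD_i\Big)^6\le Cn^2\sum_{i=1}^n\mathrm E\,D_i^6 .
$$

PROOF. For real $s,t$ and $2\le j\le6$, we have $|s|^{6-j}|t|^j\le s^6+t^6$ and $n^{-j/2}\le1/n$. Since $\sum_{j=2}^6\binom6j=57$, the binomial formula gives

$$
\Big(s+\frac t{\sqrt n}\Big)^6\le s^6+\frac{6s^5t}{\sqrt n}+\frac{57}n\,(s^6+t^6).
$$

Put $T_k=n^{-1/2}\sum_{i\le k}D_i$, and take $s=T_{k-1}$, $t=D_k$. The product $T_{k-1}^5D_k$ is integrable and has mean zero, so

$$
\mathrm E\,T_k^6\le\Big(1+\frac{57}n\Big)\mathrm E\,T_{k-1}^6+\frac{57}n\,\mathrm E\,D_k^6 .
$$

Iterating from $T_0=0$ and using $(1+57/n)^n\le e^{57}$, we get $\mathrm E\,T_n^6\le57e^{57}n^{-1}\sum_{k\le n}\mathrm E\,D_k^6$. Multiply by $n^3$. □

PROOF OF PROPOSITION 1. Since conditional expectation is a contraction in $L^6$,

$$
\mathrm E\,D_i(A)^6\le2^6\,\mathrm E\big(U_i^6I\{X_i\in A\}\big).
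$$

Apply Lemma 1 to each cell and add. Because $\sum_{A\in\mathscr P_n}I\{X_i\in A\}=1$,

$$
\sum_{A\in\mathscr P_n}\mathrm E\,S_n(A)^6\le Cn^2\sum_{i=1}^n\sum_{A\in\mathscr P_n}\mathrm E\big(U_i^6I\{X_i\in A\}\big)\le CMn^3 .
$$

Bounding the supremum over the cells by the sum, we find

$$
\mathrm E\sum_{n\ge1}\ \sup_{A\in\mathscr P_n}\Big(\frac{S_n(A)}{na_n}\Big)^6\le CM\sum_{n\ge1}(na_n^2)^{-3}<\infty .
$$

The random series on the left is therefore almost surely finite, and its terms tend to zero. □
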